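\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\smallskip\textbf{#1}\ }
\newcommand{\done}{\hfill$\square$\par\smallskip}

\begin{document}

\title{The Exact Convergence Rate and the Polarization of Dynamic Routing between Capsules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Capsule networks set the links between consecutive layers by an iteration called dynamic routing.
Ye, Li and Shen showed that this iteration decreases a concave energy.
Recent results on entropic mirror descent imply that its iterates converge, but they give a linear rate only under further hypotheses.
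We prove that dynamic routing converges linearly for every input and every initialization, and we find the exact rate.
Unless the iteration is constant, its error after $r$ steps is asymptotic to $We^{-\gamma r}$, where $W\neq0$ and $\gamma$ is the smallest positive agreement gap at the limit.
The proof rests on a general theorem: entropic mirror descent with any fixed step size converges linearly for every finite concave function, smooth or not, on a polytope.
We also study the polarization seen in experiments.
For every input with nonzero predictions and almost all initial logits, the limit is a hard assignment and a strict local minimizer of the energy, and an explicit bound controls the approach to polarization in finite time.
For exactly zero initial logits we prove a partial polarization result.
\end{abstract}

\section{Introduction}
Convolutional networks detect features well but keep little information about how the features are arranged.
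Capsule networks \cite{sabour,hinton} were designed to keep it.
A capsule describes an entity by a vector, and a routing algorithm decides how strongly each lower capsule is coupled to each upper capsule.
In dynamic routing \cite{sabour}, a coupling grows when the prediction of the lower capsule agrees with the output of the upper one.

Wang and Liu \cite{wang} related this procedure to a regularized clustering problem.
Paik, Kwak and Kim \cite{paik} observed that long runs drive the couplings to $0$ or $1$, called this the polarization problem, and explained it heuristically.
Ye, Li and Shen \cite{ye} identified the procedure as a nonlinear gradient method, namely entropic mirror descent, for a concave energy $\Psi$.
Their main theorem states that the coupling matrices satisfy
\begin{equation}\label{eq:ye}
\Psi(C(r))-\Psi(C(r+1))\ge\|C(r+1)-C(r)\|_F^2 .
\end{equation}
They also assert that $C(r)$ converges.
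This needs a further argument, since \eqref{eq:ye} gives only square-summable increments.
They obtain no rate for $C(r)$.

The strongest general results we know are those of Chen and So \cite{chenso}, whose convergence framework is extended to other kernels in \cite{chenfanso}.
They prove that bounded sequences of entropic mirror descent on a polyhedron converge to a critical point when the objective is continuously differentiable, relatively smooth and subanalytic, and the steps are suitably bounded.
This covers $\Psi$, so the convergence of $C(r)$ by itself follows from their work.
Their linear rate assumes a scaled Kurdyka--\L{}ojasiewicz (K\L) exponent $1/2$.
They verify this assumption when the gradient is locally Lipschitz, the ordinary K\L{} exponent is $1/2$, and strict complementarity holds.
Local rates are also known near isolated solutions \cite{azizian} and near strict equilibria of games \cite{cohen}.
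For the Euclidean projected subgradient method, Felzenszwalb and Lee \cite{felz} showed that a concave objective permits arbitrarily large steps.
Polarization is related to the avoidance of strict saddles \cite{lee,panageas} and to the convergence of assignment flows to integral labelings \cite{zern}.
Routing, however, can converge to a saddle that is neither strict nor isolated (Section~IV-B).

In this paper we show that no nondegeneracy hypothesis is needed.
\begin{enumerate}
\item Entropic mirror descent on a polytope converges linearly for every finite concave objective (Theorem 2.1). We assume no differentiability, subanalyticity, K\L{} exponent or strict complementarity.
\item For dynamic routing, with any input and any initial logits, strict complementarity holds at the limit. Every vanishing coupling has an exact exponential rate, and so do the error and the energy (Theorem 3.1). This includes the usual zero initialization.
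\item For every input with nonzero predictions, routing polarizes completely outside a closed null set of initial logits (Theorem 3.2). An explicit finite-time bound depends only logarithmically on the size of a random perturbation of the logits (Theorem 3.3).
\item For almost every input and all initial logits, the number of unpolarized lower capsules that feed a nonzero output is smaller than the total output dimension (Theorem 3.4).
\end{enumerate}

Section II treats the nonlinear gradient algorithm on a general polytope.
Section III applies it to routing.
Section IV solves examples that show the limits of the theorems, and Section V concludes.

\section{Linear Convergence of the Nonlinear Gradient Algorithm}
We write the minimization of a concave function as the maximization of a convex one.
An unmarked norm is Euclidean for vectors, Frobenius for coupling and logit matrices, and the operator norm for linear maps.

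\subsection{Convex Functions on a Polytope}
Let $P$ be the intersection of an affine subspace of $\R^n$ with the nonnegative orthant.
We assume that $P$ is bounded, has more than one point, and contains a positive point, meaning one whose coordinates are all positive.
Let $F:\R^n\to\R$ be convex.
We use four constants:
\begin{itemize}
\item $D$ is the $\ell_1$ diameter of $P$;
\item $\xi$ is the largest coordinate of a point of $P$;
\item $\nu$ is the smallest nonzero coordinate of a vertex of $P$;
\item $L>0$ bounds $\|g\|_\infty$ for all $g\in\partial F(x)$, $x\in P$.
\end{itemize}
In particular $|F(x)-F(z)|\le L\|x-z\|_1$ on $P$.

\head{Definition 2.1}
For $S\subseteq\{1,\dots,n\}$ let
\[
P_S=\{x\in P: x_k=0\text{ for all }k\notin S\}.
\]
If $P_S$ is nonempty, we call $m_S=\min_{P_S}F$ a \emph{floor} of $F$.
\smallskip

There are at most $2^n$ floors.
This finiteness will take the place of subanalyticity.

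For $z\in P$ and positive $x\in P$ put
\[
\KL(z,x)=\sum_k\Big(z_k\ln\frac{z_k}{x_k}-z_k+x_k\Big),
\]
with $0\ln0=0$.
Since $(y\ln y)''\ge1/\xi$ on $(0,\xi]$, we have $\KL(z,x)\ge\|z-x\|^2/(2\xi)$.
Also $\KL(z,x)\to0$ as $x\to z$, even if $z$ has zero coordinates.

\subsection{The Algorithm and Its Rate}
From a positive $x_0\in P$, the algorithm chooses $g_t\in\partial F(x_t)$ and $\eta_t>0$ and sets
\begin{equation}\label{eq:md}
x_{t+1}=\argmax_{z\in P}\{\eta_t\ip{g_t}{z}-\KL(z,x_t)\}.
\end{equation}
The maximizer is unique.
It is positive because $y\ln y$ has slope $-\infty$ at $0$.
In the next two lemmas, $x$, $g$, $\eta$, $x^+$ describe one step, and $w_k=\ln(x_k^+/x_k)$.
The first lemma is standard; see \cite{chenteb} for the three-point identity behind it.

\head{Lemma 2.1}
For all $z,z'\in P$,
\begin{gather}
\ip{w}{z-z'}=\eta\ip{g}{z-z'},\label{eq:opt}\\
\eta\,(F(x^+)-F(x))\ge\sum_kx_kw_k(e^{w_k}-1)\ge0,\label{eq:gain}\\
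\KL(z,x)\le\KL(z,x^+)+\eta\,(F(z)-F(x)).\label{eq:back}
\end{gather}
The sum in \eqref{eq:gain} equals $\KL(x,x^+)+\KL(x^+,x)$.

\head{Proof}
Equation \eqref{eq:opt} is the optimality condition of \eqref{eq:md} at the positive point $x^+$.
Convexity and \eqref{eq:opt} give $\eta(F(x^+)-F(x))\ge\ip{w}{x^+-x}$.
This inner product equals both of the stated expressions.
Finally,
\begin{align*}
\KL(z,x^+)-\KL(z,x)&=\ip{w}{x-z}+\KL(x,x^+)\\
&\ge\eta\ip{g}{x-z}\\
&\ge\eta\,(F(x)-F(z)),
\end{align*}
which is \eqref{eq:back}.\done

The second lemma is the main new step.
It says that progress can be slow only if $F(x)$ is close to a floor.
It supplies the kind of inequality that the exponent $1/2$ is assumed to supply in \cite{chenso}.

\head{Lemma 2.2}
Let $0<h\le\delta$, and suppose that no floor lies in the open interval $(F(x)-2\delta,\,F(x)+h)$. Then
\begin{equation}\label{eq:key}
F(x^+)-F(x)\ge\frac{\nu\delta}{LD^2}\big(1-e^{-\eta\delta/D}\big)\,h .
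\end{equation}

\head{Proof}
Put $\tau=\eta\delta/D$ and $S=\{k:|w_k|<\tau\}$.
Write $x$ as a convex combination of vertices of $P$, and let $\beta$ be the total weight of the vertices outside $P_S$.
We claim that
\begin{equation}\label{eq:beta}
\beta\ge h/(LD).
\end{equation}

Suppose not.
The floor $\min_PF$ is at most $F(x)$, so by hypothesis it is at most $F(x)-2\delta$.
Hence $2\delta\le LD$ and $\beta<1/2$.
Delete the vertices outside $P_S$ and renormalize the remaining weights.
This gives $\tilde x\in P_S$ with $\|\tilde x-x\|_1\le\beta D<h/L$, and therefore
\[
m_S\le F(\tilde x)<F(x)+h .
\]
For any $z\in P_S$, the vector $z-\tilde x$ is supported on $S$, so $|\ip{w}{z-\tilde x}|\le\tau D=\eta\delta$.
By convexity and \eqref{eq:opt},
\begin{align*}
F(z)&\ge F(x)+\ip{g}{\tilde x-x}+\eta^{-1}\ip{w}{z-\tilde x}\\
&>F(x)-h-\delta\ \ge\ F(x)-2\delta .
\end{align*}
Thus $m_S$ lies in the excluded interval.
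This contradiction proves \eqref{eq:beta}.

Each vertex outside $P_S$ has a coordinate outside $S$ of size at least $\nu$.
Hence $\sum_{k\notin S}x_k\ge\nu\beta$.
For $k\notin S$ we have $w_k(e^{w_k}-1)\ge\tau(1-e^{-\tau})$, and all terms in \eqref{eq:gain} are nonnegative.
So
\[
\eta\,(F(x^+)-F(x))\ge\tau(1-e^{-\tau})\,\nu\beta ,
\]
and \eqref{eq:key} follows from \eqref{eq:beta}.\done

\head{Theorem 2.1}
Let $0<\eta_t\le\bar\eta<\infty$ and $\sum_t\eta_t=\infty$.
For any choice of subgradients, the sequence \eqref{eq:md} converges to a point $x^*$.
There are $\kappa>0$ and $t_0$ such that, for $t\ge t_0$, the gap $h_t=F(x^*)-F(x_t)\ge0$ satisfies
\begin{gather}
h_{t+1}\le(1-\kappa\eta_t)\,h_t,\label{eq:rate1}\\
\|x_t-x^*\|^2/(2\xi)\le\KL(x^*,x_t)\le h_t/\kappa .\label{eq:rate2}
\end{gather}
In particular, the convergence is linear for every constant step size.
The limit is stationary: some $g^*\in\partial F(x^*)$ satisfies $\ip{g^*}{z-x^*}\le0$ for all $z\in P$.

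\head{Proof}
By \eqref{eq:gain}, $F(x_t)$ increases to a limit $F^*$.
For now, define $h_t=F^*-F(x_t)$.
As the floors are finite in number, there is $\delta>0$ such that none lies in $(F^*-3\delta,F^*)$.
Choose $t_0$ with $h_{t_0}\le\delta$ and put
\[
\kappa=\frac{\nu\delta}{LD^2\bar\eta}\big(1-e^{-\bar\eta\delta/D}\big).
\]
If $t\ge t_0$ and $h_t>0$, Lemma 2.2 applies with $h=h_t$.
Since $(1-e^{-\eta\delta/D})/\eta$ decreases in $\eta$, it gives
\begin{equation}\label{eq:tele}
\kappa\eta_th_t\le h_t-h_{t+1}.
\end{equation}
This also holds if $h_t=0$.

Let $x^*$ be any cluster point of $(x_t)$.
Then $F(x^*)=F^*$, so \eqref{eq:tele} is \eqref{eq:rate1}.
For $t'>t\ge t_0$, inequalities \eqref{eq:back} and \eqref{eq:tele} give
\begin{align*}
\KL(x^*,x_t)&\le\KL(x^*,x_{t'})+\sum_{l=t}^{t'-1}\eta_lh_l\\
&\le\KL(x^*,x_{t'})+h_t/\kappa .
\end{align*}
Let $t'\to\infty$ along a subsequence on which $x_{t'}\to x^*$.
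This proves \eqref{eq:rate2}, and hence $x_t\to x^*$.

For $z\in P$, summing \eqref{eq:opt} gives
\[
\sum_{l<t}\eta_l\ip{g_l}{z-x^*}=\ip{\ln x_t-\ln x_0}{z-x^*}.
\]
The right side is bounded above.
Indeed, $\ln x_{t,k}$ converges if $x_k^*>0$, and otherwise it is at most $\ln\xi$ and has coefficient $z_k\ge0$.
The graph of $\partial F$ is closed, so the distance from $g_l$ to the compact convex set $\partial F(x^*)$ tends to zero.
The averages $\sum_{l<t}\eta_lg_l/\sum_{l<t}\eta_l$ therefore have a cluster point $g^*\in\partial F(x^*)$.
Dividing the last display by $\sum_{l<t}\eta_l$ gives $\ip{g^*}{z-x^*}\le0$.\done

The use of relative entropy to a cluster point to prove convergence goes back to work on selection dynamics \cite{losert}.
Stationarity of limits is proved for smooth objectives in \cite[Proposition 2]{chenso}.

\section{Convergence and Polarization of the Dynamic Routing Algorithm}

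\subsection{The Routing Procedure}
There are $M$ lower capsules and $N\ge2$ upper capsules.
The \emph{input} consists of the predictions $\hat u_{j|i}\in\R^{d_j}$, and $d=\sum_jd_j$ is the total output dimension.
Starting from logits $B(0)\in\R^{M\times N}$, dynamic routing \cite{sabour} repeats
\begin{align*}
c_{ij}(r)&=e^{b_{ij}(r)}\Big/\sum\nolimits_ke^{b_{ik}(r)},\\
s_j(r)&=\sum\nolimits_ic_{ij}(r)\,\hat u_{j|i},\\
v_j(r)&=\frac{\|s_j(r)\|}{1+\|s_j(r)\|^2}\,s_j(r),\\
b_{ij}(r+1)&=b_{ij}(r)+\ip{\hat u_{j|i}}{v_j(r)} .
\end{align*}
The usual choice is $B(0)=0$.
Other choices correspond to the log priors allowed in \cite{sabour}.

From now on $P$ is the polytope of nonnegative $M\times N$ matrices with unit row sums.
A row is \emph{polarized} if one of its entries is $1$.
A \emph{hard assignment} is a matrix whose rows are all polarized, that is, a vertex of $P$.

\subsection{Matrix Form and Second Derivatives}
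We use the representation found in \cite{ye}.
Let $\U:\R^{M\times N}\to\R^d$ be the linear map $C\mapsto(s_1,\dots,s_N)$, and put
\begin{gather*}
\psi(z)=z-\arctan z,\qquad f(s)=\sum\nolimits_j\psi(\|s_j\|),\\
F=f\circ\U,\qquad\Psi=-F .
\end{gather*}
Then $\nabla f(s)=(v_1,\dots,v_N)$ and $\nabla F(C)_{ij}=\ip{\hat u_{j|i}}{v_j}$.
With $\sigma$ denoting the row-wise softmax, routing reads
\begin{equation}\label{eq:routing}
\begin{split}
C(r)&=\sigma(B(r)),\\
B(r+1)&=B(r)+\nabla F(C(r)).
\end{split}
\end{equation}
This is \eqref{eq:md} on $P$ with $\eta_t=1$.

We also need second derivatives.
Let $J_j$ be the Jacobian of $s_j\mapsto v_j$, and let $z=\|s_j\|$.
For $z>0$, $J_j$ has eigenvalue $2z/(1+z^2)^2$ along $s_j$ and $z/(1+z^2)$ on the orthogonal complement.
At $z=0$ it is zero.
Hence $f$ is $C^2$ and strictly convex, and
\begin{equation}\label{eq:J}
\frac{\|s_j\|}{(1+\|s_j\|^2)^2}\,I\preceq J_j\preceq I .
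\end{equation}
With $\Lambda=\|\U\|^2$ we get
\begin{equation}\label{eq:H}
0\preceq\nabla^2F=\U^T\diag(J_1,\dots,J_N)\,\U\preceq\Lambda I .
\end{equation}
The Jacobian $\nabla\sigma(B)$ is block diagonal, with one block $\diag(c)-cc^T$ for each row $c$ of $\sigma(B)$.
Thus $0\preceq\nabla\sigma\preceq I$.

For a set $S$ of entries that meets every row, let $\sigma_S$ be the row-wise softmax over the entries in $S$, with zeros elsewhere.
Its Jacobian is given by the same formula, with $c$ a row of $\sigma_S(B)$.

The next lemma solves linearized routing backward from infinity, as in the Lyapunov--Perron method.
It does not require hyperbolicity.

\head{Lemma 3.1}
For $r\in\{0,1,\dots,\infty\}$ let $H_r,V_r$ be symmetric matrices with $0\preceq H_r\preceq\Lambda I$ and $0\preceq V_r\preceq I$.
Suppose that
\[
\|H_r-H_\infty\|+\|V_r-V_\infty\|\le\omega_r\to0 .
\]
Then $Q_r=(I+H_rV_r)^{-1}$ exists, and the following hold.
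\begin{enumerate}
\item For each $\varepsilon>0$ there is $K$, depending only on $\varepsilon$, $\Lambda$ and $(\omega_r)$, such that $\|Q_r\cdots Q_{r+k}\|\le Ke^{\varepsilon k}$ for all $r,k\ge0$.
\item If $E_{r+1}=(I+H_rV_r)E_r+Y_r$ and $E_r\to0$ geometrically, then
\begin{equation}\label{eq:perron}
E_r=-\sum_{k\ge0}Q_r\cdots Q_{r+k}\,Y_{r+k}.
\end{equation}
\end{enumerate}

\head{Proof}
Fix $r$, omit the index, and put $Z=V^{1/2}HV^{1/2}\succeq0$.
The matrices $HV$ and $Z$ have the same eigenvalues, so $Q$ exists.
From $V^{1/2}Q=(I+Z)^{-1}V^{1/2}$ we obtain
\[
Q^{k-1}-Q^k=HVQ^k=HV^{1/2}(I+Z)^{-k}V^{1/2}.
\]
This has norm at most $\Lambda$, so $\|Q^m\|\le1+m\Lambda$ for every $m$.
The case $m=1$ also gives $\|Q_r-Q_\infty\|\le(1+\Lambda)^3\omega_r$.

Choose $m$ with $2+m\Lambda\le e^{\varepsilon m}$.
There is $r_0$, depending only on $m$, $\Lambda$ and $(\omega_r)$, such that for $r\ge r_0$
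\[
\|Q_r\cdots Q_{r+m-1}\|\le\|Q_\infty^m\|+1\le e^{\varepsilon m}.
\]
Every product of consecutive factors splits into such blocks and at most $r_0+m$ other factors, each of norm at most $1+\Lambda$.
This proves 1).

For 2), iterate $E_r=Q_rE_{r+1}-Q_rY_r$.
The remainder $Q_r\cdots Q_{r+k}E_{r+k+1}$ tends to zero by 1) with $\varepsilon$ small.\done

\subsection{The Exact Rate of Convergence}

\head{Theorem 3.1}
For every input and every $B(0)$, the following hold.
\begin{enumerate}
\item Inequality \eqref{eq:ye} holds with its right side multiplied by $2$.
\item The couplings $C(r)$ and the outputs $v_j(r)$ converge to limits $C^*$ and $v_j^*$. Define the \emph{agreement gaps}
\[
\gamma_{ij}=\max_k\ip{\hat u_{k|i}}{v_k^*}-\ip{\hat u_{j|i}}{v_j^*}.
\]
There are numbers $\alpha_{ij}\in(0,\infty)$ such that
\begin{equation}\label{eq:entry}
e^{\gamma_{ij}r}c_{ij}(r)\to\alpha_{ij}.
\end{equation}
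In particular, strict complementarity holds: $c_{ij}^*>0$ if and only if $\gamma_{ij}=0$.
\item Unless $C(r)$ is constant, some gap is positive. If $\gamma$ is the smallest positive gap, then for some matrix $W\ne0$,
\begin{gather}
e^{\gamma r}\,(C(r)-C^*)\to W,\label{eq:W}\\
e^{\gamma r}\big(\Psi(C(r))-\Psi(C^*)\big)\to\gamma\!\sum_{\gamma_{ij}=\gamma}\!\alpha_{ij}.\label{eq:energy}
\end{gather}
\end{enumerate}

\head{Proof}
1) Apply Pinsker's inequality in each row to both divergences in Lemma 2.1.
The energy then drops by at least $\sum_i\|y_i\|_1^2$, where $y_i$ is row $i$ of $C(r+1)-C(r)$.
The positive and negative parts of $y_i$ each have mass $\|y_i\|_1/2$, so $\|y_i\|_1^2\ge2\|y_i\|^2$.

2) By Theorem 2.1, $C(r)\to C^*$ geometrically.
Put $G^*=\nabla F(C^*)$.
Since $\nabla F$ is Lipschitz, the series
\begin{equation}\label{eq:E}
E_r=-\sum_{t\ge r}\big(\nabla F(C(t))-G^*\big)
\end{equation}
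converges, and $E_r\to0$ geometrically.
With $A=B(0)-E_0$, equation \eqref{eq:routing} gives
\begin{equation}\label{eq:B}
B(r)=rG^*+A+E_r .
\end{equation}
Let $S=\{(i,j):\gamma_{ij}=0\}$.
Taking the softmax of \eqref{eq:B} proves \eqref{eq:entry}, with
\[
\alpha_{ij}=e^{a_{ij}}\Big/\sum_{k:(i,k)\in S}e^{a_{ik}} .
\]
It also shows that $C^*=\sigma_S(A)$.
Consequently
\begin{equation}\label{eq:lin}
\ip{G^*}{C^*-C}=\sum\nolimits_{i,j}\gamma_{ij}c_{ij}\qquad(C\in P).
\end{equation}

3) If all gaps vanish, then \eqref{eq:lin} and convexity show that $C^*$ minimizes $F$ on $P$.
Since $F(C(r))$ increases to $F(C^*)$, it is constant, and by 1) so is $C(r)$.

Now assume that some gap is positive.
In each row $G^*$ is constant on $S$, so $\sigma_S(B(r))=\sigma_S(A+E_r)$.
Put $R_r=C(r)-\sigma_S(B(r))$.
Outside $S$ its entries are $c_{ij}(r)$, and on $S$ they are
\[
-\sigma_S(B(r))_{ij}\sum_{k:(i,k)\notin S}c_{ik}(r).
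\]
By \eqref{eq:entry}, $e^{\gamma r}R_r$ converges.
Define
\begin{align*}
V_r&=\int_0^1\nabla\sigma_S(A+\theta E_r)\,d\theta,\\
H_r&=\int_0^1\nabla^2F\big(C^*+\theta(C(r)-C^*)\big)\,d\theta .
\end{align*}
These matrices converge and satisfy the hypotheses of Lemma 3.1.
Moreover,
\begin{align}
C(r)-C^*&=V_rE_r+R_r,\label{eq:CE}\\
E_{r+1}&=E_r+H_r(C(r)-C^*)\nonumber\\
&=(I+H_rV_r)E_r+H_rR_r .\nonumber
\end{align}
By \eqref{eq:perron},
\[
e^{\gamma r}E_r=-\sum_{k\ge0}e^{-\gamma k}Q_r\cdots Q_{r+k}H_{r+k}\,e^{\gamma(r+k)}R_{r+k}.
\]
Each term converges as $r\to\infty$.
By Lemma 3.1 with $\varepsilon=\gamma/2$, the $k$th term is $O(e^{-\gamma k/2})$ uniformly in $r$.
Hence $e^{\gamma r}E_r$ converges, and \eqref{eq:CE} gives \eqref{eq:W}.
The limit is nonzero because $W_{ij}=\alpha_{ij}$ whenever $\gamma_{ij}=\gamma$.

Finally, Taylor's formula and \eqref{eq:lin} give
\[
\Psi(C(r))-\Psi(C^*)=\sum\nolimits_{i,j}\gamma_{ij}c_{ij}(r)+O(e^{-2\gamma r}),
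\]
and \eqref{eq:energy} follows from \eqref{eq:entry}.\done

This proof uses only that $F$ is convex and $C^2$.
It therefore applies to any squashing function that is the gradient of a convex $C^2$ function.

\subsection{The Polarization of the Couplings}

\head{Theorem 3.2}
Suppose that, for each $i$, at most one of the predictions $\hat u_{1|i},\dots,\hat u_{N|i}$ is zero.
Then the set of $B(0)$ for which $C^*$ is not a hard assignment is closed and has Hausdorff dimension at most $MN-1$.
In particular it has Lebesgue measure zero.
For all other $B(0)$, the limit is a strict local minimizer of $\Psi$ on $P$.

\head{Proof}
We show that, for a limit that is not a hard assignment, the matrix $A$ in \eqref{eq:B} lies on a hypersurface, and that $B(0)$ is a piecewise Lipschitz function of $A$.

\emph{Step 1: the support determines the limiting outputs.}
Fix a set $S$ that occurs as the support of a limit and contains two entries $(i,j)$, $(i,k)$ of one row.
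By \eqref{eq:lin} and convexity, every limit $C^*$ with support $S$ minimizes $F$ on $P_S$.
Since $f$ is strictly convex, all these limits have the same value $s^*=\U C^*$.
They therefore have the same $G^*$ and the same gaps.
Their matrices $A$ satisfy
\begin{equation}\label{eq:hyp}
\U\sigma_S(A)=s^* .
\end{equation}

Let $X$ have entry $1$ at $(i,j)$, entry $-1$ at $(i,k)$, and zeros elsewhere.
By hypothesis $\U X\ne0$.
For every $A$, the range of $\nabla\sigma_S(A)$ consists of all matrices supported on $S$ with zero row sums, so it contains $X$.
Hence the gradient of $A\mapsto\ip{\U X}{\U\sigma_S(A)}$ never vanishes.
The solutions of \eqref{eq:hyp} thus lie in a smooth hypersurface.

\emph{Step 2: a Lipschitz estimate.}
For an integer $q\ge1$, let $\mathcal B_{S,q}$ be the set of $B(0)$ whose limit has support $S$ and which satisfy
\[
\|B(0)\|\le q,\qquad\|C(r)-C^*\|\le qe^{-r/q}\quad(r\ge0).
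\]
By Theorem 3.1, these sets cover all $B(0)$ with limit support $S$.
In this step, constants depend only on the input, $S$ and $q$.
By \eqref{eq:E}, on $\mathcal B_{S,q}$ we have $A=O(1)$ and $E_r=O(e^{-r/q})$.

Take two runs that start in $\mathcal B_{S,q}$, and mark the second by primes.
Put
\begin{align*}
H_r&=\int_0^1\nabla^2F\big(\theta C(r)+(1-\theta)C'(r)\big)\,d\theta,\\
V_r&=\int_0^1\nabla\sigma\big(\theta B(r)+(1-\theta)B'(r)\big)\,d\theta,\\
V_\infty&=\int_0^1\nabla\sigma_S\big(\theta A+(1-\theta)A'\big)\,d\theta .
\end{align*}
By continuity of $\nabla^2f$, $H_r$ tends to $H_\infty=\U^T\nabla^2f(s^*)\,\U$, uniformly over all such pairs.
Both runs satisfy \eqref{eq:B} with the same $G^*$, and the gaps outside $S$ are positive.
So there is $\rho<1$ such that, uniformly in $\theta\in[0,1]$,
\[
\sigma\big(\theta B(r)+(1-\theta)B'(r)\big)-\sigma_S\big(\theta A+(1-\theta)A'\big)
\]
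is $O(\rho^r)$.
The formula for the softmax Jacobian then gives $\|V_r-V_\infty\|=O(\rho^r)$.

The difference $\Delta_r=E_r-E_r'$ tends to zero geometrically and satisfies
\[
\Delta_{r+1}=(I+H_rV_r)\Delta_r+Y_r,\quad Y_r=H_rV_r(A-A').
\]
Now $V_\infty(A-A')=\sigma_S(A)-\sigma_S(A')$ lies in $\ker\U$ by \eqref{eq:hyp}, and $\ker\U\subseteq\ker H_r$ by \eqref{eq:H}.
Therefore
\[
\|Y_r\|=\|H_r(V_r-V_\infty)(A-A')\|=O(\rho^r)\,\|A-A'\| .
\]
Lemma 3.1, with $e^\varepsilon\rho<1$, gives $\|\Delta_0\|\le K\|A-A'\|$ for a constant $K$.
Hence
\[
\|B(0)-B'(0)\|\le(1+K)\|A-A'\| .
\]
So $\mathcal B_{S,q}$ is a Lipschitz image of a subset of a smooth hypersurface.
Taking the countable union over $S$ and $q$ proves the dimension bound.

\emph{Step 3: hard limits are stable.}
Suppose $C^*$ is a hard assignment, with $c^*_{i,j(i)}=1$.
By strict complementarity, $\gamma_{ik}\ge\gamma>0$ for all $k\ne j(i)$.
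By \eqref{eq:lin} and Taylor's formula, for $C\in P$,
\[
\Psi(C)-\Psi(C^*)\ge\tfrac{\gamma}{2}\|C-C^*\|_1-\tfrac{\Lambda}{2}\|C-C^*\|^2 ,
\]
where $\|\cdot\|_1$ is the entrywise norm.
So $C^*$ is a strict local minimizer.

Choose $\varepsilon>0$ so small that, on the set
\[
\mathcal N=\{C\in P:c_{i,j(i)}>1-\varepsilon\text{ for all }i\},
\]
entry $(i,j(i))$ of $\nabla F$ exceeds the other entries of its row by at least $\gamma/2$.
A step from $\mathcal N$ multiplies each ratio $c_{ik}/c_{i,j(i)}$, $k\ne j(i)$, by at most $e^{-\gamma/2}$.
Any run that enters $\mathcal N$ thus stays there and converges to $C^*$.
Since each $C(r)$ depends continuously on $B(0)$, the set of $B(0)$ with a hard limit is open.\done

We next give a bound for a finite number of steps.
Define the \emph{weighted impurity}
\[
\mathcal I(C)=\sum_{i,j}\frac{\|s_j\|\,\|\hat u_{j|i}\|^2}{(1+\|s_j\|^2)^2}\;c_{ij}(1-c_{ij}),\qquad s=\U C .
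\]
For nonzero predictions, it vanishes exactly when every coupling to a capsule with nonzero output is $0$ or $1$.
The proof below tracks volume in logit space, an idea used by Cheung and Piliouras \cite{cheung} for multiplicative weights in games.

\head{Theorem 3.3}
Fix any input and let $u=\max_{i,j}\|\hat u_{j|i}\|$.
Let $B(0)$ be uniformly distributed on an axis-parallel cube of side $\ell>0$ with any center.
For each $r\ge1$ and $p\in(0,1)$, with probability at least $1-p$,
\[
\sum_{t<r}\mathcal I(C(t))\le(1+\Lambda)\Big[MN\ln\Big(1+\frac{2ur}{\ell}\Big)+\ln\frac1p\Big].
\]

\head{Proof}
The routing map $T(B)=B+\nabla F(\sigma(B))$ is $C^1$.
Its Jacobian is $I+HV$, where $H=\nabla^2F(C)$, $V=\nabla\sigma(B)$ and $C=\sigma(B)$.
The eigenvalues $\mu$ of $HV$ lie in $[0,\Lambda]$, where $\ln(1+\mu)\ge\mu/(1+\Lambda)$.
Thus
\[
\ln\det\nabla T(B)\ge\tr(HV)/(1+\Lambda).
\]
The matrix $H$ couples only entries in the same column, and $V$ couples only entries in the same row.
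So only their diagonals contribute to the trace, and \eqref{eq:J} gives
\[
\tr(HV)=\sum_{i,j}\ip{\hat u_{j|i}}{J_j\hat u_{j|i}}\,c_{ij}(1-c_{ij})\ge\mathcal I(C).
\]

The map $T$ moves each entry by at most $u$, so it is proper.
Its Jacobian is everywhere invertible, so it is a diffeomorphism of $\R^{M\times N}$ by Hadamard's global inverse function theorem.
The iterate $T^r$ therefore maps the initial cube injectively into a cube of side $\ell+2ur$.
By the chain rule and a change of variables,
\begin{align*}
\mathbb E\exp\Big(\frac{\sum_{t<r}\mathcal I(C(t))}{1+\Lambda}\Big)
&\le\mathbb E\det\nabla(T^r)(B(0))\\
&\le(1+2ur/\ell)^{MN}.
\end{align*}
Markov's inequality completes the proof.\done

Theorems 3.2 and 3.3 do not cover a prescribed initialization such as $B(0)=0$.
The following weaker statement does.

\head{Theorem 3.4}
For Lebesgue almost every input, the following holds for all $B(0)$.
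At most $d-1$ rows of $C^*$ are unpolarized and give positive weight to some capsule $j$ with $v_j^*\ne0$.

\head{Proof}
Suppose there is a set $\mathcal R$ of $d$ such rows.
For each $i\in\mathcal R$ choose $j_i\ne k_i$ in the support of row $i$ with $v^*_{j_i}\ne0$.
By Theorem 3.1, the unit vector $y=v^*/\|v^*\|\in\R^d$ satisfies
\begin{equation}\label{eq:ties}
y_{j_i}\ne0,\quad\ip{\hat u_{j_i|i}}{y_{j_i}}=\ip{\hat u_{k_i|i}}{y_{k_i}}\quad(i\in\mathcal R).
\end{equation}
Fix $\mathcal R$ and the indices $j_i,k_i$.
Consider all pairs $(\hat u,y)$, with $\hat u\in\R^{Md}$ and $\|y\|=1$, that satisfy \eqref{eq:ties}.
The $d$ equations are nontrivial linear equations in disjoint groups of coordinates of $\hat u$, so their differentials are independent.
The pairs therefore form a manifold of dimension $Md+(d-1)-d=Md-1$.
Its projection to $\R^{Md}$ has measure zero.
There are only finitely many choices of $\mathcal R$ and the indices.\done

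The bound does not depend on $M$.
The MNIST network of \cite{sabour} has $1152$ lower capsules and $d=160$, so the bound there is $159$ rows.

\section{Examples}
The examples are solved by hand.
In the routing examples all $d_j=1$, and we list the predictions of each lower capsule as a row.

\subsection{Sharpness of the Constants}
Take $M=1$, $N=2$, predictions $(a,0)$ with $a>0$, and $B(0)=0$.
Then $C^*=(1,0)$ and $\gamma=a^3/(1+a^2)$.
Every positive $\gamma$ occurs, so no single linear rate holds for all inputs.

In the first step the logit $b_{11}$ increases by $g=a\psi'(a/2)$.
As $a\to0$, the change in $c_{11}$ is asymptotic to $g/4$.
The energy drop is then asymptotic to $g^2/4$, and $\|C(1)-C(0)\|_F^2$ to $g^2/8$.
The factor $2$ in Theorem 3.1 is therefore optimal.

\subsection{A Degenerate Limit That Is Not Polarized}
Take $M=4$, $N=3$, $B(0)=0$ and predictions
\[
(1,1,-1),\ (-1,-1,-1),\ (1,1,2),\ (-1,-1,2).
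\]
By induction, rows 1 and 2 of $B(r)$ are equal, rows 3 and 4 are equal, and $s_1=s_2=0$.
The value $s_3=4c_{33}-2c_{13}$ increases from $2/3$ to $4$.
The first two rows of $C(r)$ tend to $(\frac12,\frac12,0)$ and the last two to $(0,0,1)$.
So the exceptional set in Theorem 3.2 can contain $B(0)=0$.

This limit is not an isolated stationary point, since its first two rows can both be replaced by $(\theta,1-\theta,0)$.
On its face,
\[
\Psi=-\psi(4)-2\psi(|c_{11}-c_{21}|),
\]
and $\psi(z)\sim z^3/3$ as $z\to0$.
The limit is thus a saddle at which the Hessian vanishes along the face.
Theorem 3.1 still gives the exact exponent $\gamma=16/17$, and Theorem 3.2 shows that almost all initial logits avoid this limit.

\subsection{The Weight in the Impurity}
Take $M=N=2$ and predictions $(1,1)$, $(-1,-1)$.
Then $\|B(r+1)-B(r)\|=O(\|B(r)\|^2)$.
From a small cube of side $\ell$ centered at $0$, all couplings remain near $1/2$ for a number of steps at least of order $1/\ell$.
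Over a period of that order, the bound in Theorem 3.3 is $O(\ln(1/\ell))$ for fixed $p$.
The factor $\|s_j\|$ in $\mathcal I$ therefore cannot be removed.

\subsection{The Role of Convexity}
Apply \eqref{eq:md} with $\eta_t=1$ to $F(x)=-x_2^2/2$ on the simplex in $\R^2$.
The ratio $y=x_2/x_1$ obeys $y_{t+1}=y_te^{-y_t/(1+y_t)}$.
Hence $y_t\to0$ and $1/y_{t+1}-1/y_t\to1$, so $y_t\sim1/t$.
Without convexity of $F$, the linear rate in Theorem 2.1 fails even for a quadratic.

\section{Conclusion}
Concavity of the energy alone forces entropic mirror descent on a polytope to converge linearly.
For dynamic routing, the exact rate is set by the smallest positive agreement gap at the limit, whatever the input and the initialization.
For nonzero predictions, almost all initial logits lead to a hard assignment, so random perturbation of the logits cannot cure the polarization problem.

We have not proved that the initialization $B(0)=0$ gives complete polarization for almost every input.
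Theorem 3.4 is a partial answer, and Section IV-B shows that some inputs must be excluded.

\end{document}
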